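\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\e}{\mathrm{e}}

\title{Moving Averages and Infinite Chains of Kinematic Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feintuch and Francis studied two linear models of an infinite chain of cars, serial pursuit and the symmetric nearest-neighbour chain. In both, bounded initial data lead to velocities that tend uniformly to zero, and square-summable initial data lead to a state that itself tends to zero. This paper derives their theorems from one inequality: the limiting norm of the state is at most the norm of any moving average of the initial state. The inequality is proved by a splitting in the manner of Doeblin. No transform, spectral theory, or large-time estimate of the impulse response is needed. As in the original theorems, no rate of convergence is asserted.
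\end{abstract}

\section{Introduction}

A car in an infinite formation sees only its neighbours, so it is not evident that the formation as a whole will settle down. Feintuch and Francis \cite{FF} showed in what sense it does for two basic control laws. Our aim is to prove their results more simply.

Give car $n$, $n\in\mathbb{Z}$, a real coordinate $p_n(t)$. In {\bf serial pursuit} the coordinate is a position and
\begin{equation}
\dot p_n=p_{n-1}-p_n . \label{serial}
\end{equation}
In the {\bf symmetric chain} it is a displacement from a nominal position and
\begin{equation}
\dot p_n=(p_{n-1}-p_n)+(p_{n+1}-p_n). \label{symmetric}
\end{equation}
The central result of \cite{FF} is that the velocities tend to zero, uniformly in $n$ and uniformly over all initial states with $\sup_n|p_n(0)|\le 1$. A companion result says that if the initial state is square summable, then the coordinates themselves tend to zero. The precise statements are Theorems 2, 3, and 4 of \cite{FF}; all three are contained in Theorem~\ref{main} below.

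The corresponding facts are easy if, instead of letting time pass, we average over $N$ consecutive cars. Two examples show this.

\begin{example}
{\rm In serial pursuit, suppose $|p_n(0)|\le 1$ for all $n$. The sum of consecutive velocities telescopes:
\[
\frac1N\sum_{k=0}^{N-1}\dot p_{n-k}(0)=\frac{p_{n-N}(0)-p_n(0)}{N}.
\]
So the averaged velocities are at most $2/N$ in magnitude, all along the chain.}
\end{example}

\begin{example}
{\rm Displace a single car by one unit. The averaged state has $N$ components equal to $1/N$ and the others zero. Its $\ell^2$-norm is $1/\sqrt N$.}
\end{example}

We shall prove, in Lemma~\ref{key}, that waiting reduces a norm at least as much as averaging does. The convergence results then come down to these two examples with $N\to\infty$.

Earlier proofs, and the sources of the ideas used here, are discussed in Section~\ref{review}, once the argument is available for comparison.

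\section{Mathematical Preliminaries}

\subsection{Spaces and Shifts}

As usual, $\ell^2$ and $\ell^\infty$ are the spaces of square-summable and of bounded sequences indexed by $\mathbb{Z}$, with norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The bounded operators on $\ell^\infty$, with the induced norm, form the space $\mathcal{B}(\ell^\infty)$. We write $\mathbf 1$ for the sequence of all 1's and $\delta$ for the unit impulse at $n=0$. The right shift, $(Ux)_n=x_{n-1}$, is an invertible isometry of both $\ell^2$ and $\ell^\infty$.

Each chain has the form $\dot p=Ap$, with solution $p(t)=\e^{At}p(0)$, where
\begin{equation}
A=(U-I)+c\,(U^{-1}-I)=(U-I)(I-c\,U^{-1}). \label{A}
\end{equation}
Here $c=0$ gives (\ref{serial}) and $c=1$ gives (\ref{symmetric}). Throughout, $A$ is either of these two operators.

\subsection{Averages}

By an {\bf average} we mean an operator
\[
\sum_{k\in\mathbb{Z}} w_kU^k, \qquad w_k\ge 0, \qquad \sum_k w_k=1 .
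\]
Averages commute with one another and with $A$, and they fix $\mathbf 1$. By the triangle inequality they have norm at most 1 on both $\ell^2$ and $\ell^\infty$.

We need two of them. The first is $\e^{At}$, $t\ge0$. Indeed,
\[
\e^{At}=\e^{-(1+c)t}\,\e^{tU}\e^{ctU^{-1}}
=\e^{-(1+c)t}\sum_{i,j\ge0}\frac{t^i\,(ct)^j}{i!\,j!}\,U^{i-j},
\]
and the coefficients are non-negative with sum 1. The terms with $j=0$ show that
\begin{equation}
\mbox{the weights of $\e^{A}$ satisfy $w_k>0$ for every $k\ge0$.} \label{positive}
\end{equation}
The values of the weights will play no further part.

The second is the {\bf moving average}
\[
M_N=\frac1N\,(I+U+\cdots+U^{N-1}), \qquad N\ge1 .
\]
By (\ref{A}) and telescoping, $M_NA=\frac1N(U^N-I)(I-c\,U^{-1})$. Hence, on both $\ell^2$ and $\ell^\infty$,
\begin{equation}
\|M_NA\|\le 4/N . \label{telescope}
\end{equation}

\section{Serial Pursuit and the Symmetric Chain}

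\subsection{Waiting compared with averaging}

In the following lemma $x$ may be a sequence or an operator. In either case, multiplying $x$ on the left by an average does not increase its norm.

\begin{lemma}\label{key}
Let $x$ belong to $\ell^2$, $\ell^\infty$, or $\mathcal{B}(\ell^\infty)$, and let $\|\cdot\|$ be the norm of that space. Then for every $N\ge1$
\[
\lim_{t\to\infty}\|\e^{At}x\|\le\|M_Nx\| .
\]
\end{lemma}

\noindent
{\bf Proof} \
Since every $\e^{As}$, $s\ge0$, is an average, $\|\e^{At}x\|$ is non-increasing in $t$. Let $L$ be its limit.

Let $\theta$ be the least of the weights $w_0,\dots,w_{N-1}$ of $\e^A$. By (\ref{positive}), $0<\theta<1$. The weights of $\e^A-\theta M_N$ are non-negative and sum to $1-\theta$, so
\begin{equation}
\e^{A}=\theta M_N+(1-\theta)R \label{split}
\end{equation}
for some average $R$. Apply this to $\e^{At}x$, and move $M_N$ past $\e^{At}$:
\[
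\|\e^{A(t+1)}x\|\le\theta\,\|M_Nx\|+(1-\theta)\,\|\e^{At}x\| .
\]
Letting $t\to\infty$ gives $L\le\theta\|M_Nx\|+(1-\theta)L$, that is, $L\le\|M_Nx\|$. \hfill$\Box$

\bigskip
For large $N$ the number $\theta$ is extremely small. It cancels in the last step, and that is why nothing has to be estimated.

\subsection{The convergence theorem}

For $c=1$ the next statement is Theorem 4 of \cite{FF}, and for $c=0$ it contains Theorems 2 and 3. The convergence in $\ell^2$-norm in part 1 is more than is stated there, though it too is known.

\begin{theorem}\label{main}
Let $A=U-I$ or $A=U+U^{-1}-2I$, and let $p(t)=\e^{At}p(0)$.
\begin{enumerate}
\item
On $\ell^2$, $\|\e^{At}\|=1$ for all $t\ge0$. If $p(0)\in\ell^2$, then $\|p(t)\|_2\to0$ as $t\to\infty$. In particular, $\|p(t)\|_\infty\to0$, and $\langle p(t),y\rangle\to0$ for every $y\in\ell^2$.
\item
On $\ell^\infty$, $\|\e^{At}\|=1$ for all $t\ge0$, and $\|A\e^{At}\|\to0$ as $t\to\infty$. In particular, $\|\dot p(t)\|_\infty\to0$ if $p(0)\in\ell^\infty$, and $\|p(t)\|_\infty\to0$ if $p(0)\in A\ell^\infty$.
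\end{enumerate}
\end{theorem}

\noindent
{\bf Proof} \
Being an average, $\e^{At}$ has norm at most 1 on both spaces.

(1) Since $\|M_N\delta\|_2=1/\sqrt N$ for every $N$, Lemma~\ref{key} with $x=\delta$ gives $\|\e^{At}\delta\|_2\to0$. By shifting and linearity, $\|\e^{At}z\|_2\to0$ for every finitely supported $z$. Therefore
\[
\lim_{t\to\infty}\|p(t)\|_2\le\|p(0)-z\|_2 ,
\]
and the right side can be made arbitrarily small. The other two limits follow from $\|p\|_\infty\le\|p\|_2$ and $|\langle p,y\rangle|\le\|p\|_2\|y\|_2$.

For the norm, let $b=NM_N\delta$, a block of $N$ ones. Then $\|b\|_2=\sqrt N$, and $\|Ab\|_2\le4$ by (\ref{telescope}). So $\e^{At}b-b=\int_0^t\e^{As}Ab\,ds$ has norm at most $4t$, and $\|\e^{At}\|\ge1-4t/\sqrt N$. Let $N\to\infty$.

(2) The norm equals 1 because $\e^{At}\mathbf 1=\mathbf 1$. Lemma~\ref{key} with $x=A$, together with (\ref{telescope}), gives
\[
\lim_{t\to\infty}\|A\e^{At}\|\le\|M_NA\|\le 4/N
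\]
for every $N$, so the limit is zero. Finally, $\dot p(t)=A\e^{At}p(0)$, and $p(t)=A\e^{At}z$ when $p(0)=Az$. \hfill$\Box$

\section{Uniform Rendezvous}

The proof of the theorems of \cite{FF} is now finished. As a by-product, we note that Lemma~\ref{key} becomes an equality as $N\to\infty$. This identifies the bounded initial states for which all the coordinates approach a common value uniformly.

\begin{theorem}\label{exact}
Let $A=U-I$ or $A=U+U^{-1}-2I$, let $p(0)\in\ell^\infty$, and let $a\in\mathbb{R}$. Then the following limits exist and are equal:
\[
\lim_{t\to\infty}\|p(t)-a\mathbf 1\|_\infty=\lim_{N\to\infty}\|M_Np(0)-a\mathbf 1\|_\infty .
\]
\end{theorem}

\noindent
{\bf Proof} \
Averages fix $\mathbf 1$, so we may subtract $a\mathbf 1$ from $p(0)$ and assume $a=0$. Apply $M_N$ to the identity $p(0)=p(t)-\int_0^tAp(s)\,ds$ and use (\ref{telescope}):
\[
\|M_Np(0)\|_\infty\le\|p(t)\|_\infty+\frac{4t}{N}\,\|p(0)\|_\infty .
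\]
Let $N\to\infty$ and then $t\to\infty$. With Lemma~\ref{key} this gives
\[
\limsup_{N\to\infty}\|M_Np(0)\|_\infty\le\lim_{t\to\infty}\|p(t)\|_\infty\le\inf_N\|M_Np(0)\|_\infty ,
\]
and the assertion follows. \hfill$\Box$

\bigskip
Thus $p(t)\to a\mathbf 1$ in $\ell^\infty$ if and only if $M_Np(0)\to a\mathbf 1$ in $\ell^\infty$. For serial pursuit this criterion is due to Paunonen and Seifert \cite[Theorem 6.1]{PS1}, \cite[Theorem 2.1]{PS2}. For the symmetric chain they give a criterion with binomial weights \cite[Theorem 4.1]{PS2}. By Theorem~\ref{exact}, the plain moving average decides the matter for both chains.

\section{Literature review}\label{review}

Feintuch and Francis \cite{FF} treat the two state spaces by unrelated methods. On $\ell^2$ they use the Fourier transform and the decay of $\e^{-4t}I_0(4t)$, where $I_0$ is a modified Bessel function. On $\ell^\infty$ they work with the Poisson weights $\pi_k(t)=\e^{-t}t^k/k!$. They locate the largest weight, sum the differences on each side of it, and use the fact that $\max_k\pi_k(t)\to0$. The symmetric chain is then reduced to serial pursuit.

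Paunonen and Seifert obtained rates for $\|A\e^{At}\|$. For serial pursuit they proved the bound $O(t^{-1/2})$, first with Stirling's formula \cite{PS1} and then \cite{PS2} from a theorem of Dungey \cite{Dun}. The discrete-time counterpart goes back to Foguel and Weiss \cite{FW} and Nevanlinna \cite[Theorem 4.5.3]{Nev}. For the symmetric chain they obtained $O(t^{-1})$ from the theory of analytic semigroups \cite{PS2}. Convergence without a rate can also be deduced from the Katznelson--Tzafriri theorem, whose proofs, surveyed in \cite{BS}, use Fourier analysis, complex analysis, or spectral theory.

The shortest earlier argument we know for the velocities is the computation behind Chernoff's $\sqrt n$ lemma \cite{Che}. For serial pursuit one differentiates the Poisson weights, applies the Cauchy--Schwarz inequality, and evaluates the Poisson variance:
\[
\|A\e^{At}\|=\Big\|\sum_{k\ge0}\frac{k-t}{t}\,\pi_k(t)\,U^k\Big\|
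\le\frac1t\Big(\sum_{k\ge0}(k-t)^2\pi_k(t)\Big)^{1/2}=\frac1{\sqrt t}.
\]
This is the argument to use if a rate is wanted. It depends on exact identities for the weights at every time $t$, and the convergence of the state in $\ell^2$ needs a further ingredient, such as Parseval's identity or the density of the range of $A$. The proof of Lemma~\ref{key} dispenses with all three steps of the computation. Beyond the fact that $\e^{At}$ is an average, it uses only the positivity (\ref{positive}) at the single time $t=1$ and the triangle inequality. The one lemma then serves both chains and both spaces.

The ingredients of that proof are classical. Splitting a fixed probability off a transition kernel, as in (\ref{split}), is Doeblin's device \cite{Doe}. For $N$ cars on a ring, $M_N$ is the projection onto the constants and (\ref{split}) gives the textbook proof of convergence to the mean. The infinite chain has no invariant probability, so we split off a nearly invariant one and let $N$ grow afterwards. The closest precedents we know are the constructions of Rosenblatt \cite{Ros} and of Kaimanovich and Vershik \cite{KV} on amenable groups. They rest on the principle that the convolution powers of a mixture inherit near-invariance from its components. Related results on abelian groups are the theorems of Choquet and Deny and of Foguel; see \cite{Fog} and \cite{RW}. Playing a monotone speed against a bounded telescoping sum is also the idea of Ishikawa's theorem on nonexpansive iterations \cite{Ish}.

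The inequality in Lemma~\ref{key} could itself be deduced from the results of \cite{FF}, much as \cite{PS2} deduces the moving-average criterion from the decay of the velocities. The contribution here is to reverse that order: the comparison with moving averages is proved directly, and the decay follows from it.

\section{Conclusion}

For serial pursuit and the symmetric chain, the motion during one unit of time contains a positive fraction of every moving average. This fact and a telescoping sum yield the convergence theorems of Feintuch and Francis in both $\ell^2$ and $\ell^\infty$, as well as the criterion for uniform rendezvous. The argument ignores the size of that fraction, and so it does not recover the rates found in later work.

\end{document}
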